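# The Sample Complexity of Learning Service Slowdown under Join-the-Shortest-Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queue length snapshots are needed to identify a slow server among $K$ servers under join-the-shortest-queue routing. For a slowdown factor $\alpha$ and error probability $\delta$, the guarantee of Kuang and Mendelson (2024) requires of order $K^2\log(K/\delta)/(1-\alpha)^2$ independent samples in heavy traffic. We show that a pairwise sign statistic removes the factor $K^2$, and that no rule can do better for slowdown factors bounded away from zero. More generally, we find the optimal order of the sample size at every stable load and every sampling interval. The bounds are non-asymptotic, including for correlated samples, and our rules need no knowledge of the slowdown factor or the arrival rate. Among loads bounded away from zero, identification from independent samples is hardest in the Halfin–Whitt regime, and becomes easier as the load rises further.

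*Keywords: slowdown detection, join-the-shortest-queue, sample complexity, sign test, reflection.*

## 1. Introduction

A server that stops working is easy to notice. A server that loses only part of its speed is not, and a good dispatcher makes the loss harder to see by steering work elsewhere. An operator who monitors congestion therefore needs to know how much evidence survives the routing, and how to extract it.

Kuang and Mendelson (2024) formalized this problem. Jobs arrive at rate $\lambda$ to $K$ unit-rate servers, one of which may have slowed to rate $\alpha=1-\Delta$. The operator sees $N$ snapshots of the queue lengths, taken $L$ time units apart. They showed that, under join-the-shortest-queue (JSQ), relative threshold rules based on admissible marginal statistics fail in heavy traffic. They proposed instead the *potential action* statistic, which averages the routing probabilities over the snapshots. For independent samples in the heavy traffic limit, their Theorem 2 bounds its error probability by

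$$\max\Big\{(K-1)\exp\Big(-\frac{\Delta^2N}{32K^2}\Big),\ K\exp\Big(-\frac{\Delta^2N}{8K^2}\Big)\Big\}.\tag{1}$$

Their Theorem 4 treats correlated samples when $K\ge3$, $\alpha<0.9$ and the post-slowdown load is at least $0.95$. It holds under a normal approximation and involves asymptotic variances that are not quantified. Both results assume that $\alpha$ is known, and neither comes with a lower bound.

### 1.1. Preview of Main Results

We ask how many snapshots the best possible rule needs. Let $\rho=\lambda/K$, write $x\wedge y=\min\{x,y\}$, and define

$$J_L=\rho\left[\,L\wedge(1-\rho)+\frac{L\wedge1}{1+K-\lambda}\,\right],\qquad L\in(0,\infty],\tag{2}$$

where $L=\infty$ stands for independent samples. Suppose a rule must find the slow server with probability at least $1/2$, and may accuse a healthy one with probability at most $\delta$. For $K\ge3$, $\alpha\ge\alpha_0>0$ and small $\delta$, we prove that the minimal sample size is of order

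$$\frac{\log(K/\delta)}{\Delta^2J_L},$$

with constants depending only on $\alpha_0$. Theorem 1 is the lower bound. Theorems 2 and 3 attain it for independent and correlated samples, respectively.

For $L\ge1$, the factor $1/J_L$ behaves as follows. The last three rows assume $\rho\ge1/2$.

| Load | Order of $1/J_L$ |
|---|---|
| $\rho\le1/2$ | $1/\rho$ |
| $K-\lambda\ge\sqrt K$ | $K/(K-\lambda)$ |
| $1\le K-\lambda\le\sqrt K$ | $K-\lambda$ |
| $K-\lambda\le1$ | $1$ |

The setting of (1) lies in the last row, where our error exponent is of order $\Delta^2N$, free of $K$. Among loads above $1/2$, the worst case is $K-\lambda\approx\sqrt K$. There almost every server holds exactly one job, so two servers rarely look different.

### 1.2. Literature Review

**Slowdown Detection and Inference in Queues.** The closest work is Kuang and Mendelson (2024), whose model and reliability criterion we adopt. We know of no later improvement of their bounds. Their bound (1) covers all symmetric maximally stable policies, whereas our sample size results concern JSQ. Krebs et al. (2026) detect faulty network links through asymmetries in packet counts under adaptive routing. Asanjarani et al. (2021) survey parameter estimation in queues.

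**Steady-State Analysis of JSQ.** The scales in (2) are familiar from the study of identical servers. See Braverman (2020) for $K-\lambda\approx\sqrt K$, Gupta and Walton (2019) for bounded $K-\lambda$, and Zhao et al. (2021) for the range in between. We need estimates that allow a slow server and hold for all $K$ and $\lambda$. We derive them by setting drifts to zero, in the manner of Eryilmaz and Srikant (2012). Convergence rate bounds for JSQ, such as those of Ma and Maguluri (2025), deteriorate in heavy traffic, so our sample size bounds avoid mixing times.

**Statistical Tools.** Our rules combine the sign test (Dixon and Mood 1946) with voting over blocks, as in the median-of-means method (Nemirovsky and Yudin 1983). The lower bound ends with a standard change of measure (see Kaufmann et al. 2016). Lemma 1 is a weighted form of the classical reflection principle.

## 2. The System Model

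**System Primitives.** There are $K\ge2$ servers, and jobs arrive as a Poisson process of rate $\lambda>0$. Each job joins a shortest queue, with ties broken uniformly at random. Server $k$ has an independent Poisson clock of rate $\mu_k$. A ring of this clock removes one job from queue $k$, and is wasted if that queue is empty. Let $Q(t)$ be the queue length vector. Let $\mathcal F_t$ be the history up to time $t$, including wasted rings.

**Definition 1 (One-Server Slowdown).** Fix $\alpha=1-\Delta\in(0,1)$ and $\lambda<K-\Delta$. Under hypothesis $H_0$, all service rates equal $1$. Under $H_k$, $1\le k\le K$, server $k$ has rate $\alpha$ and the others have rate $1$.

Under each hypothesis $Q$ is geometrically ergodic (Kuang and Mendelson 2024, Appendix A.4). Unless stated otherwise, we take it to be stationary on the whole time axis.

**Data Collection.** The data are $Q_{k,n}=Q_k(t_n)$, where $t_n=(n-1)L$ and $n=1,\dots,N$. When $L=\infty$, the snapshots are independent draws from the stationary distribution.

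**Definition 2 (Reliability).** A decision rule maps the data to $\{1,\dots,K\}\cup\{\emptyset\}$. It succeeds if it outputs $\emptyset$ under $H_0$, or $k$ under $H_k$. Its reliability $p_+$ is its smallest success probability over the $K+1$ hypotheses.

Our rules first *flag* a set of servers. They output the flagged server if there is exactly one, and $\emptyset$ otherwise. Server indices are taken modulo $K$.

**Notation.** Put

$$\varepsilon=1-\rho,\qquad g=K-\lambda=K\varepsilon,\qquad \kappa=\frac1{1+g},\qquad v=J_\infty=\rho(\varepsilon+\kappa),\qquad \ell=L\wedge1.$$

Then $v\le2\rho$ and $\ell v\le J_L\le2\ell$, and $J_L=v$ for $L\ge1$. We set $\operatorname{sign}0=0$.

## 3. Limits of Slowdown Learning: A Lower Bound for All Rules

We first describe the evidence carried by the order of two queues. Assume $H_1$ and let $D(t)=Q_1(t)-Q_2(t)$. If $D(t)\ne0$, let $\sigma_t$ be the time at which the last tie was broken. Thus $D(\sigma_t-)=0$, and $D\neq0$ on $[\sigma_t,t]$. Counting rings during $[\sigma_t,t]$, define

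$$\nu(t)=\#\{\text{rings at the shorter of the two queues}\}-\#\{\text{rings at the longer}\}.$$

Let $\Theta_t$ be the map on histories that exchanges the labels $1$ and $2$ in all events of $[\sigma_t,t]$. If $D(t)=0$, let $\nu(t)=0$ and let $\Theta_t$ be the identity. Let $\mathcal S_t\subset\mathcal F_t$ consist of the $\Theta_t$-invariant events. Both $\nu(t)$ and the path of $|D|$ up to time $t$ are $\mathcal S_t$-measurable.

**Lemma 1.** *Assume $H_1$, and let the process be stationary or start from a state with $q_1=q_2$. Then $\nu(t)\ge0$ and*

$$\mathbb E[\operatorname{sign}D(t)\mid\mathcal S_t]=\beta(t):=\frac{1-\alpha^{\nu(t)}}{1+\alpha^{\nu(t)}}.$$

The proof is in Appendix A.1. The conditional bias of the sign is never negative, and it is at least $\Delta/2$ whenever $\nu(t)\ge1$. This drives our upper bounds.

The lemma also limits what can be learned, because a tie erases the evidence that the order of the two queues has accumulated. Bounding the frequency and length of the excursions of $D$ gives the following result, proved in Appendix A.3.

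**Theorem 1.** *For each $\alpha_0\in(0,1)$ there are $c,\delta_0>0$ with the following property. Consider Definition 1 with $\alpha\ge\alpha_0$, and let $L\in(0,\infty]$ and $0<\delta\le\delta_0$. Suppose that, under each $H_k$ with $k\ge1$, a rule outputs $k$ with probability at least $1/2$ and outputs another server with probability at most $\delta$. Then*

$$N\ge c\,\frac{\log(K/\delta)}{\Delta^2J_L}.$$

*In particular, this holds for every rule with $p_+\ge1-\delta$, even one that knows $\alpha$, $\lambda$ and $L$.*

## 4. Pairwise Sign Statistic: Independent Samples Analysis

In heavy traffic the ratio of two queue lengths is close to one, which defeats relative thresholds on marginal congestion. The sign of their difference remains informative.

**Definition 3 (Sign Rule).** Fix $\delta\in(0,1)$. Let $W_k^+$ count the samples with $Q_{k,n}>Q_{k+1,n}$, and let $W_k^-$ count those with $Q_{k,n}<Q_{k+1,n}$. Flag server $k$ if

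$$W_k^+-W_k^->\sqrt{2(W_k^++W_k^-)\log(2K/\delta)}.$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $K$, $\alpha$ and $\lambda$ in Definition 1. If $L=\infty$ and*

$$N\ge C\,\frac{\log(2K/\delta)}{\Delta^2v},$$

*then the sign rule has $p_+\ge1-\delta$.*

The proof is in Appendix A.4. If $K-\lambda\le1$, which includes the heavy traffic limit, then $v\ge1/4$. Choosing $\delta$ to match $N$ then gives

$$p_+\ge1-2K\exp\Big(-\frac{\Delta^2N}{4C}\Big).$$

This improves the order of the exponent in (1) by a factor $K^2$.

**Remark 1.** One factor of $K$ in (1) can be saved without changing the statistic. The bounded summands in its proof have second moment $O(1/K)$, so Bernstein's inequality gives an exponent of order $\Delta^2N/K$. Theorem 2 improves on this by a further factor $K$.

## 5. Finite Time Analysis of the Pairwise Sign Statistic

For finite $L$, the signs are dependent, and the total queue length mixes arbitrarily slowly in heavy traffic. We use ties in place of mixing. After two healthy servers have tied, their futures are exchangeable, whatever the rest of the system does.

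**Definition 4 (Block Sign Rule).** Fix $K\ge3$ and $\delta\in(0,1)$. Let $m=\lceil8\log(2K/\delta)\rceil$ and $B=\lfloor N/(2m)\rfloor$. Divide the first $2mB$ samples into $m$ blocks of $2B$ consecutive samples.

For an ordered pair of servers $(k,j)$, put $D_n=Q_{k,n}-Q_{j,n}$. Call a block *open* if $D_n\le0$ for some $n$ in its first half. Summing over its second half, compute

$$S=\sum_n\operatorname{sign}D_n,\qquad S'=\sum_n\mathbf 1\{D_{n-1}=0\}\operatorname{sign}D_n.$$

Server $k$ *loses to* $j$ if at least $3m/4$ blocks are open with $S>0$, or at least $3m/4$ blocks are open with $S'>0$. Flag $k$ if it loses to both $k+1$ and $k+2$.

The score $S'$ serves for frequent sampling. In that case brief idle periods carry much of the information but receive little weight in $S$.

**Theorem 3.** *Consider Definition 1 with $K\ge3$ and $L\in(0,\infty)$, and use the block sign rule.*

1. *Under every hypothesis, the probability of flagging any healthy server is at most $\delta$. This remains true for any initial state and any symmetric routing policy based on the queue lengths.*
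2. *For all $\alpha_0,\eta\in(0,1)$ there is $C=C(\alpha_0,\eta)$ such that, if $\alpha\ge\alpha_0$ and*
$$N\ge C\,\frac{\log(2K/\delta)}{\Delta^2J_L},$$
*then the slow server, if there is one, is flagged with probability at least $1-\eta$. Hence $p_+\ge1-\delta-\eta$.*

The proof is in Appendix A.5. With $\eta=1/4$, the sample size matches Theorem 1 simultaneously in $K$, $\lambda$, $L$, $\Delta$ and $\delta$.

**Remark 2.** Both errors can be made exponentially small in $N$. For a stationary, irreducible, aperiodic, geometrically ergodic chain, Dedecker and Gouëzel (2015, Theorem 2) give a constant $M_0$ such that $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(M_0N)}$ whenever changing one of the $N$ samples changes $f$ by at most one. Hold $B$ fixed at a value for which a block fails with probability at most $1/8$, as in Appendix A.5, and let $m$ grow. Taking $f$ to be the number of successful blocks and $x=m/8$ shows that the miss probability decays exponentially, at a rate that may depend on all the parameters. The probability of flagging a healthy server is at most $2Ke^{-m/8}$.

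## 6. Concluding Remarks

Under JSQ, each snapshot carries information of order $\Delta^2J_L$ about which of two servers is slow, and comparing their queue lengths recovers it up to a constant. Two questions remain open. We have not determined the best dependence on the miss probability $\eta$ for correlated samples, nor the optimal sample size as $\alpha\to0$. Our constants are also not optimized, so the comparison with (1) concerns orders of magnitude.

## Appendix A: Proofs

Unless stated otherwise, we work under $H_1$ in stationarity. The healthy servers are exchangeable, so statements about the pair $(1,2)$ hold for every pair $(1,j)$. We write $G$ for the generator and $R_k(q)$ for the probability of routing to $k$ in state $q$.

The notation $x\lesssim y$ means $x\le Cy$. The constant is absolute, except in A.3 and A.5, where it may depend on $\alpha_0$.

### A.1. Proof of Lemma 1

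Suppose $D(t)\ne0$. The event at $\sigma_t$ is either an arrival to the longer queue or a departure from the shorter one. During $(\sigma_t,t]$, the longer queue is nonempty and is not a shortest queue. It therefore receives no arrival, and each of its rings removes a job. Hence $1\le|D(t)|\le1+\nu(t)$, which gives $\nu(t)\ge0$.

Condition on the history up to a time $s<t$, and restrict to the $\Theta_t$-invariant event $\{D(t)\ne0,\ \sigma_t>s\}$. The density of the history on $(s,t]$ is a constant times a product. This product has a factor $\mu_k$ for each ring of clock $k$, and a factor $\lambda R_k(q)$ for each arrival routed to $k$ in state $q$.

The map $\Theta_t$ is an involution that preserves event times. It also preserves the arrival factors, because $Q_1(\sigma_t-)=Q_2(\sigma_t-)$ and JSQ is symmetric. If $D(t)>0$, it adds $\nu(t)$ to the number of rings of clock $1$, and so multiplies the density by $\alpha^{\nu(t)}$.

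Given $\mathcal S_t$, the odds of $D(t)>0$ against $D(t)<0$ are therefore $1:\alpha^{\nu(t)}$. For a tied initial state, take $s=0$. In stationarity, let $s\to-\infty$. ∎

We record a consequence. Let $f$ be bounded, antisymmetric in $(q_1,q_2)$, and nonnegative on $\{q_1>q_2\}$. Then $f(Q)=|f(Q)|\operatorname{sign}D$ with $|f|$ symmetric, so

$$\mathbb Ef(Q)=\mathbb E\big[|f(Q)|\,\beta\big]\ge0.\tag{3}$$

### A.2. Stationary Estimates

Let $I$ be the number of empty queues, and $X$ the number of queues with at least two jobs. Put $\rho_1=\lambda/(K-\Delta)$. For integers $M\ge0$, let

$$Z_M(q)=\sum_k(M-q_k)^+,$$

the number of jobs needed to fill all queues to level $M$. In particular $Z_1=I$ and $Z_2=K+I-X$.

**Lemma 2.** *For all $\alpha\in(0,1)$, the following hold.*

*(a) For $i\ge1$, $\alpha\mathbb P(Q_1\ge i)\le\mathbb P(Q_2\ge i)\le2\rho\rho_1^{i-1}$. Also $\mathbb P(Q_1=0)\le\mathbb P(Q_2=0)\le2\varepsilon$ and $g-1\le\mathbb EI\le g$.*

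*(b) $\mathbb EX\le3K/g$ and $\mathbb P(Q_2\ge2)\lesssim v$.*

*(c) For $0<\theta\le1/2$, $\mathbb P(K-I\le\theta\lambda)\le\theta+1/\lambda$ and $\mathbb P(I\le\theta g)\lesssim\theta+1/g$.*

*(d) For $0\le y\le K/2$, $\mathbb P(|Z_M-K|\le y\text{ for some }M)\le10(2y+1)/(K\kappa)$.*

*Proof.* (a) Balancing the up- and down-crossings of queue $k$ gives

$$\mu_k\mathbb P(Q_k\ge i+1)=\lambda\,\mathbb E[R_k(Q);\,Q_{\min}\ge i],\qquad i\ge0.\tag{4}$$

Summing over $k$ yields $(K-\Delta)\mathbb P(Q_{\min}\ge i+1)\le\lambda\mathbb P(Q_{\min}\ge i)$. Thus $\mathbb P(Q_{\min}\ge i)\le\rho_1^i$. By exchangeability, $(K-1)\mathbb P(Q_2\ge i+1)\le\lambda\rho_1^i$.

The two comparisons between $Q_1$ and $Q_2$ follow from (4) and (3), with $f=(R_2-R_1)\mathbf 1\{q_{\min}\ge i\}$ and $f=\mathbf 1\{q_2=0\}-\mathbf 1\{q_1=0\}$.

Summing (4) at $i=0$ gives $\mathbb EI=g-\Delta\mathbb P(Q_1\ge1)$. Hence $\mathbb P(Q_2=0)\le g/(K-1)\le2\varepsilon$.

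Since the queues have geometric tails and the rates are bounded, $\mathbb E[GV(Q)]=0$ for every $V$ of polynomial growth.

(b) When positive, $Z_M$ falls by one at rate $\lambda$. It rises by one at rate $U_M=\sum_k\mu_k\mathbf 1\{1\le Q_k\le M\}$. Therefore

$$\lambda\mathbb P(Z_M=z+1)=\mathbb E[U_M;\,Z_M=z]\le K\,\mathbb P(Z_M=z),\qquad z\ge0.\tag{5}$$

Multiplying the equality by $z$ and summing gives $\mathbb E[Z_M(\lambda-U_M)]\le\lambda$. Since $U_1\le K-I-X$ and $U_2\le K-I$,

$$\mathbb E[I(I+X-g)]\le\lambda,\qquad \mathbb E[(K+I-X)(I-g)]\le\lambda.\tag{6}$$

By (a), $\mathbb E[I(g-I)]\le\mathbb EI\,(g-\mathbb EI)\le g$. Adding the two inequalities in (6), we get

$$g\,\mathbb EX\le2\lambda+2\mathbb E[I(g-I)]+K(g-\mathbb EI)\le3K.$$

So $\mathbb P(Q_2\ge2)\le\min\{2\rho,6/g\}$. This is at most $4\rho\varepsilon$ if $\rho\le1/2$, and at most $8\kappa\le16\rho\kappa$ otherwise.

(c) For $0\le i<K$, the equality in (5) with $M=1$ gives $\lambda\mathbb P(K-I=i)\le(i+1)\mathbb P(K-I=i+1)$. Summing over $i\le\theta\lambda$ proves the first claim.

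For the second, we may assume $g\ge4$. The first inequality in (6) gives $\operatorname{Var}I\le\lambda+\mathbb EI\,(g-\mathbb EI)\le K$. By Chebyshev's inequality, $\mathbb P(I\le\theta g)\le16/(g\varepsilon)$. This suffices if $\varepsilon\ge1/2$ or $g\varepsilon\ge1/\theta$.

Otherwise, (5) gives $\mathbb P(I=z)\le\rho^{-z}\mathbb P(I=0)\le e^2\,\mathbb P(I=0)$ for $z\le\theta g$. Summing (4) at $i=1$ gives $\mathbb P(I=0)\le\mathbb EX/\lambda\le6/g$. The claim follows by summing over $z$.

(d) Define

$$V(q)=\min_{x\in\mathbb R}\Big\{\big[(x-q_1)^+\big]^2+\sum_{i\ge2}(q_i-x)^2\Big\},$$

and let $\bar q$ be the minimizer. Put $d_1=-(\bar q-q_1)^+$ and $d_i=q_i-\bar q$ for $i\ge2$. The first-order condition is $\sum_kd_k=0$, which forces $\bar q\ge q_{\min}$. Hence $d_k=q_{\min}-\bar q$ for every shortest queue $k$. Moreover $d_k\le0$ if $k=1$ or $q_k=0$, so

$$\sum_k\mu_k\mathbf 1\{q_k>0\}\,d_k=-\sum_k\big(1-\mu_k\mathbf 1\{q_k>0\}\big)d_k\ge0.$$

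Using $\bar q$ as a trial value shows that changing $q_k$ by $\pm1$ increases $V$ by at most $\pm2d_k+1$. Therefore

$$GV(q)\le-2\lambda(\bar q-q_{\min})+\lambda+\sum_k\mu_k\mathbf 1\{q_k>0\}.$$

The last sum has mean $\lambda$, so $\mathbb E[\bar Q-Q_{\min}]\le1$.

For $M\ge\bar q$, the first-order condition gives $Z_M\ge(K-1)(M-\bar q)$. Thus $1\le Z_M\le2K$ implies $q_{\min}<M\le\bar q+4$. Setting $u(z)=\sum_M\mathbb P(Z_M=z)$, we obtain $\sum_{z=1}^{2K}u(z)\le5$.

By (5), $u(z-i)\ge\rho^iu(z)$ for $0\le i<z$. Also $\sum_{i<z}\rho^i\ge z/(1+\varepsilon z)$. Hence, for $K/2\le z\le2K$,

$$u(z)\le5(1/z+\varepsilon)\le10/(K\kappa).$$

Summing over $|z-K|\le y$ completes the proof. ∎

### A.3. Proof of Theorem 1

Let $\tau=\inf\{t\ge0:D(t)=0\}$ and $\mathcal E_L=\{D(0)\ne0,\ \sigma_0>-L\}$.

**Lemma 3.** *If $\alpha\ge\alpha_0$, then $\mathbb P(D\ne0)\lesssim v$ and $\mathbb E\tau\lesssim v$. Moreover, for all $L\in(0,\infty]$,*

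$$\mathbb E[1+\nu(0)^2;\,\mathcal E_L]\lesssim J_L.$$

*Proof.* By Lemma 2(a) and (b),

$$\mathbb P(\max\{Q_1,Q_2\}\ge2)\lesssim v,\qquad \mathbb P(\{Q_1,Q_2\}=\{0,1\})\lesssim\rho\wedge\varepsilon\le2\rho\varepsilon.\tag{7}$$

This proves the first claim.

*Step 1: the time to a tie.* We construct a function $b\ge1$ on $\{q_1\ne q_2\}$ such that

$$\mathbb E_{q'}\tau\le b(q),\qquad \mathbb E[b(Q)^2;\,D\ne0]\lesssim v,\tag{8}$$

where $q'$ is either $q$ or the state reached from $q$ by one ring of clock $1$ or $2$. This implies $\mathbb E\tau\lesssim v$.

Suppose first that $\rho_1\le1-\alpha_0/2$. The longer queue receives no arrival before $\tau$, so we may take $b(q)=\max\{q_1,q_2\}/\alpha_0$. Lemma 2(a) gives $\mathbb Eb^2\lesssim\rho$, and $\rho\lesssim v$ because $\varepsilon\ge\alpha_0/2$.

Now suppose that $\rho_1>1-\alpha_0/2$. Then $\lambda-(K-1)\Delta\ge K\alpha_0/2$. For integers $d$, define

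$$\varphi(d)=\sum_{i\le d}\min\{1,(1+\alpha_0i/4)^+\},\qquad Y_k(q)=\frac1K\sum_{i\ne k}\varphi(q_k-q_i).$$

The increments of $\varphi$ lie in $[0,1]$ and equal $1$ for $d\ge0$. Consecutive increments differ by at most $\alpha_0/4$.

If $q_k>q_{\min}$, every arrival lowers $Y_k$ by $1/K$. The clocks $k$ and $i$ together give $\varphi(q_k-q_i)$ a drift of at most $\Delta+\alpha_0/4$. Hence

$$GY_k(q)\le-\frac\lambda K+\frac{K-1}K\Big(\Delta+\frac{\alpha_0}4\Big)\le-\frac{\alpha_0}4\qquad\text{if }q_k>q_{\min}.\tag{9}$$

By Dynkin's formula, $\mathbb E_q\tau\le4Y_k(q)/\alpha_0$ when $k$ is the longer of the two queues. Each transition changes $Y_k$ by at most one, so $b=4(1+Y_1+Y_2)/\alpha_0$ satisfies the first part of (8).

For the second part, let $x=(Y_k-\varphi(1)-1)^+$ with $k\in\{1,2\}$. If $Y_k\le\varphi(1)$, then $x=0$ and $G(x^3)=0$. Otherwise $q_k\ge q_{\min}+2$, so queue $k$ receives no arrival. The squared jumps of $Y_k$, weighted by their rates, then sum to at most $1+2K/K^2\le2$. Taylor's formula and (9) give

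$$G(x^3)\le\Big[-\tfrac34\alpha_0x^2+6(x+1)\Big]\mathbf 1\{Y_k>\varphi(1)\}\le-\tfrac12\alpha_0x^2+C\,\mathbf 1\{q_k\ge2\}.$$

Taking expectations and using (7) yields $\mathbb Ex^2\lesssim v$. Together with $\mathbb P(D\ne0)\lesssim v$, this proves (8).

*Step 2: $\mathbb P(\mathcal E_L)\lesssim J_L$.* For $L\ge1$ this follows from (7), so let $L<1$. Queue $k$ jumps between levels $i$ and $i+1$ at mean rate $2\mu_k\mathbb P(Q_k=i+1)$.

Suppose $\mathcal E_L$ occurs and $\max\{Q_1(0),Q_2(0)\}\ge2$. Then one of the two queues made such a jump, with $i\ge1$, during $(-L,0]$. Indeed, either the tie broken at $\sigma_0$ was at level two or higher, or a jump from one to two occurred in $[\sigma_0,0]$. This case has probability $\lesssim Lv\le J_L$.

In the remaining case, $\{Q_1(0),Q_2(0)\}=\{0,1\}$ and one of the two queues jumped during $(-L,0]$. By (7) and Lemma 2(a), this has probability $\lesssim\rho(\varepsilon\wedge L)\le J_L$.

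*Step 3: the number of rings.* Let $\Gamma(t)$ count the rings of clocks $1$ and $2$ in $(\sigma_t,t]$, with $\Gamma(t)=0$ if $D(t)=0$. Then $\nu\le\Gamma+1$. For an integer $r$, put $\Gamma_r=\Gamma\wedge r$. Summing over the ring times $s\in(-L,0]$ of the two clocks,

$$\Gamma_r(0)^2\,\mathbf 1_{\mathcal E_L}\le\sum_s\big(2\Gamma_r(s-)+1\big)\,\mathbf 1\{D(s-)\ne0\}\,\mathbf 1\{D\ne0\text{ on }[s,0]\}.$$

Given $\mathcal F_s$, the last indicator has mean $\mathbb P_{Q(s)}(\tau>-s)$. The two clocks have total rate at most $2$. The compensation formula, stationarity and (8) therefore give

$$\mathbb E[\Gamma_r^2;\,\mathcal E_L]\le2\,\mathbb E\big[(2\Gamma_r+1)(b(Q)\wedge L);\,D\ne0\big].\tag{10}$$

For $L=\infty$, the Cauchy–Schwarz inequality gives $\mathbb E\Gamma_r^2\lesssim\sqrt{v\,\mathbb E\Gamma_r^2}+v$. Letting $r\to\infty$ yields $\mathbb E\Gamma^2\lesssim v$, which settles $L\ge1$. For $L<1$, the right side of (10) is then $\lesssim Lv\le J_L$. Combining this with Step 2 proves the lemma. ∎

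*Proof of Theorem 1.* Let $P_k$ be the law of the data under $H_k$, and let $a=\log(1/\alpha)\le\Delta/\alpha_0$. We bound the relative entropy $\mathrm{KL}(P_1\|P_2)$.

First suppose that the process is stationary or starts from a tie. Let $W$ consist of $\nu(t)$ and the vector $Q(t)$ with its first two coordinates sorted. Then $Q(t)$ is determined by $W$ and $\operatorname{sign}D(t)$.

Exchanging the labels $1$ and $2$ at all times turns $H_1$ into $H_2$, preserves $W$, and reverses the sign. Thus $W$ has the same law under both hypotheses. By Lemma 1, the conditional mean of the sign given $W$ is $\beta=\tanh(a\nu/2)$ under $H_1$, and $-\beta$ under $H_2$. The relative entropy between the two laws of $Q(t)$ is therefore at most

$$\mathbb E\Big[\beta\log\frac{1+\beta}{1-\beta}\Big]=\mathbb E[a\nu\beta]\le\frac{a^2}2\,\mathbb E\nu(t)^2.\tag{11}$$

In stationarity this is $\lesssim\Delta^2v$, by Lemma 3.

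Next, start both systems from an arbitrary state $q$. Their histories up to $\tau\wedge L$ have relative entropy $a\Delta\,\mathbb E_q[\tau\wedge L]$, since the two clocks with different rates contribute

$$(\alpha\log\alpha+1-\alpha)+\big(\log(1/\alpha)+\alpha-1\big)=a\Delta$$

per unit time. If $\tau<L$, apply (11) from the tied state $Q(\tau)$. By the chain rule and data processing, the relative entropy between the two laws of $Q(L)$ is at most

$$a\Delta\,\mathbb E_q[\tau\wedge L]+\frac{a^2}2\,\mathbb E_q[\nu(L)^2;\,\tau<L].$$

Average this over the stationary law under $H_1$. Lemma 3 gives $\mathbb E[\tau\wedge L]\le\min\{\mathbb E\tau,\,L\,\mathbb P(D\ne0)\}\lesssim\ell v$. The second expectation becomes $\mathbb E[\nu(0)^2;\mathcal E_L]\lesssim J_L$. The chain rule over the snapshots now yields

$$\mathrm{KL}(P_1\|P_2)\lesssim\Delta^2v+\Delta^2NJ_L\lesssim1+\Delta^2NJ_L.\tag{12}$$

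For $L=\infty$, (12) follows directly from (11).

Finally, some $k\ne1$ is output with probability at most $\delta/(K-1)$ under $H_1$. Under $H_k$, it is output with probability at least $1/2$. By symmetry and data processing,

$$\mathrm{KL}(P_1\|P_2)=\mathrm{KL}(P_k\|P_1)\ge\frac12\log\frac{K-1}\delta-\log2.$$

Comparing this with (12), and taking $\delta_0$ small enough to absorb the additive constants, proves the theorem. ∎

### A.4. Proof of Theorem 2

We must show that $\nu\ge1$ often enough. Call server $k$ *$h$-shielded* in state $q$ if

$$q_k\ge1\qquad\text{and}\qquad\max\{Z_{q_k}(q),1\}\ge8\lambda h.$$

Such a server is unlikely to receive a job within time $h$. If a server is $h$-shielded, so is every server whose queue is at least as long. Let $F_h(q)$ be the fraction of servers that are $h$-shielded.

**Lemma 4.** *For all $\alpha\in(0,1)$, the following hold.*

*(a) Let $h\in(0,1]$ and $\{k,j\}=\{1,2\}$. If $k$ is $h$-shielded and $Q_k\ge Q_j$ at time $t-h$, then $\mathbb P(\nu(t)\ge1\mid\mathcal F_{t-h})\ge\mu_jh/10$.*

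*(b) For every $\eta\in(0,1)$ there are $\Lambda\ge1$ and $c>0$, depending only on $\eta$, such that if $\lambda>\Lambda$, then some deterministic $h\in(0,1]$ satisfies $\mathbb P(hF_h(Q)\ge cv)\ge1-\eta$.*

*Proof.* (a) Let $M=Q_k(t-h)$ and $Z=Z_M(Q(t-h))$. Condition on all clocks during $(t-h,t]$. Call the routing *good* if no arrival in this window joins a queue of length at least $M$, and none raises queue $j$ to level $M$.

We claim that the routing is good with probability at least $1/2$. If $8\lambda h\le1$, there is no arrival with probability at least $7/8$. Otherwise $Z\ge8\lambda h$, and there are more than $Z/2$ arrivals with probability at most $1/4$.

Rings never decrease $Z_M$. So for $i\le Z/2$, the $i$th arrival finds $Z_M>Z/2$ and joins a queue shorter than $M$. It can raise $j$ to level $M$ only if the minimum is $M-1$. In that case there are exactly $Z_M$ shortest queues, so the chance is at most $2/Z$. Summing over these arrivals gives probability at most $2\lambda h/Z\le1/4$. This proves the claim.

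Suppose the routing is good, clock $k$ is silent, and clock $j$ rings. Then $Q_k=M$ throughout the window. The first ring of $j$ either breaks a tie, giving $\nu=1$, or adds one to $\nu\ge0$. From then on $Q_j<M$, and $\nu$ cannot decrease. This event has probability at least $\frac12e^{-h}(1-e^{-\mu_jh})\ge\mu_jh/10$.

(b) Let $0<\theta\le1/4$ and $\Lambda=\theta^{-4}$, so that $K>\theta^{-4}$. We discard events of total probability $\lesssim\theta$, and at the end choose $\theta$ small in terms of $\eta$.

*Case 1: $g\ge\theta\sqrt K$.* Here $g\ge1/\theta$ and $\kappa\le\varepsilon/\theta^2$, so $v\le2\rho\varepsilon/\theta^2$. By Lemma 2(c), we may assume $I>\theta g$ and $K-I>\theta\lambda$. With $h=\theta\varepsilon/8$, every busy server is $h$-shielded. Hence $hF_h\ge\theta^2\rho\varepsilon/8\ge\theta^4v/16$.

In the remaining cases $g<\theta\sqrt K$. Then $1+g\le\sqrt K$, so $K\kappa\ge\sqrt K$, $\varepsilon\le\kappa$ and $v\le2\kappa$. Put $y=\theta K\kappa$. By Lemma 2(d), we may assume

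$$|Z_M-K|>y\qquad\text{for all }M.\tag{13}$$

*Case 2: $g\le1/\theta$.* Let $M$ be the last level with $Z_M<K-y$. By (13), $Z_{M+1}>K+y$. Since $Z_{M+1}-Z_M\le K$, we get $Z_M>y$, and in particular $M\ge1$.

At least $K-Z_M>y$ queues have length at least $M$. They are $h$-shielded for $h=\theta\kappa/8$. As $\kappa\ge\theta/2$, we obtain $hF_h\ge\theta^2\kappa^2/8\ge\theta^3v/32$.

*Case 3: $1/\theta<g<\theta\sqrt K$.* Markov's inequality and Lemma 2 give $\mathbb P(I>y)\le2g^2/(\theta K)\le2\theta$ and $\mathbb P(X>K/2)\le6\theta$. So we may assume $K/2\le Z_2\le K+y$.

By (13), $Z_2<K-y$, and hence $X>y$. These $X$ servers are $h$-shielded for $h=1/16$. Thus $hF_h\ge\theta\kappa/16\ge\theta v/32$. ∎

*Proof of Theorem 2.* Let $s=\mathbb E\operatorname{sign}D$ and $w=\mathbb P(D\ne0)$. Lemma 1 gives $s\ge\frac\Delta2\mathbb P(\nu\ge1)$.

Let $A$ be the event that server $1$ or $2$ is $h$-shielded. By (3) and exchangeability, $\mathbb P(A,\,D\ge0)\ge\frac12\mathbb P(A)\ge\frac12\mathbb EF_h$. Lemma 4(a), with $k=1$ and $\mu_j=1$, then gives

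$$s\ge\frac{\Delta}{40}\,h\,\mathbb EF_h.$$

Take $\Lambda$ from Lemma 4(b) with $\eta=1/2$. If $\lambda>\Lambda$, then $h\mathbb EF_h\gtrsim v$ for some $h$. If $\lambda\le\Lambda$, take $h=1/(8\Lambda)$. Then every busy server is $h$-shielded, so $\mathbb EF_h\ge\rho\ge v/2$. In both cases $s\gtrsim\Delta v$.

By Lemma 2(a) and (b), uniformly in $\alpha$,

$$\mathbb P(D<0)\le\mathbb P(Q_2\ge2)+\mathbb P(Q_1=0,\,Q_2=1)\lesssim v.$$

Since $w=s+2\mathbb P(D<0)$, it follows that $s^2/w\gtrsim\min\{s,s^2/v\}\gtrsim\Delta^2v$. We may thus choose $C$ so that $Ns^2/w\ge22\log(2K/\delta)$.

The Chernoff and Bernstein inequalities give

$$\mathbb P(W_1^++W_1^->2Nw)\le e^{-Nw/3},\qquad \mathbb P(W_1^+-W_1^-<Ns/2)\le e^{-Ns^2/(11w)}.$$

As $w\ge s^2/w$, each bound is at most $\delta/4$. Outside these two events, server $1$ is flagged.

Now let $k$ be healthy, under any hypothesis. By symmetry or by (3), $\mathbb P(Q_k>Q_{k+1})\le\mathbb P(Q_k<Q_{k+1})$. Given $W_k^++W_k^-$, the count $W_k^+$ is therefore binomial with success probability at most $1/2$. By Hoeffding's inequality, $k$ is flagged with probability at most $\delta/(2K)$. A union bound and the cyclic symmetry of the rule complete the proof. ∎

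### A.5. Proof of Theorem 3

**Part 1.** Fix a healthy server $k$, and choose a healthy $j\in\{k+1,k+2\}$. In an open block, consider the first sample with $D_n\le0$. Let $T$ be the first time, at or after this sample, at which the two queues are equal. This is a stopping time.

Samples in the second half taken before $T$ contribute nonpositive terms to $S$ and $S'$. Given $\mathcal F_T$, exchanging the labels $k$ and $j$ after $T$ preserves the law of the process and negates all later terms.

So, for either score, a block is open with a positive score with probability at most $1/2$, conditionally on the earlier blocks. The number of such blocks is dominated by a $\mathrm{Binomial}(m,1/2)$ variable. It reaches $3m/4$ with probability at most $e^{-m/8}\le\delta/(2K)$. A union bound over servers and the two scores proves Part 1.

**Part 2.** Assume $H_1$, consider the pair $(1,2)$, and fix $\theta\in(0,1/2]$. We prove the following.

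*Claim. If $\Delta^2BJ_L\ge C(\alpha_0,\theta)$, then one of the two scores, determined by the parameters alone, has the following property: each block is open with a positive score, except with probability $\lesssim\theta$.*

To deduce Part 2, choose $\theta$ so that a block fails with probability at most $\eta/8$. By Markov's inequality, more than $m/4$ blocks fail with probability at most $\eta/2$. The same holds for the pair $(1,3)$. Since $m\le9\log(2K/\delta)$ and $\Delta^2J_L\le2$, the assumed bound on $N$ makes $B$ large enough.

*Preliminaries.* Sums below run over the $B$ samples of a half-block, and $c>0$ denotes constants depending on $\alpha_0$ and $\theta$. If each of $B$ events has probability at least $1-\theta$, then at least half of them occur with probability at least $1-2\theta$, by Markov's inequality. We use this fact repeatedly.

Put $\zeta(t)=\operatorname{sign}D(t)-\beta(t)$ and $\chi_n=\mathbf 1\{\nu(t_n)\ge1\}$. By Lemma 1,

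$$\operatorname{sign}D(t_n)\ge\frac\Delta2\chi_n+\zeta(t_n).\tag{14}$$

Let $w(t)\in[0,1]$ be $\mathcal S_t$-measurable, and let $s<t$. The event that a tie occurs in $[s,t]$ belongs to $\mathcal S_t$, and on this event $\Theta_t$ leaves $w(s)\zeta(s)$ unchanged. Since $\mathbb E[\zeta(t)\mid\mathcal S_t]=0$, this event contributes nothing to the product moment. Hence

$$\big|\mathbb E[w(s)\zeta(s)\,w(t)\zeta(t)]\big|\le4\,\mathbb P(\tau>t-s).$$

This also holds for $s=t$. By Lemma 3, $\sum_{i\ge0}\mathbb P(\tau>iL)\le\mathbb P(D\ne0)+\mathbb E\tau/L\lesssim v/\ell$. Therefore

$$\mathbb E\Big(\sum_nw(t_n)\zeta(t_n)\Big)^2\lesssim\frac{Bv}\ell,\tag{15}$$

and the same holds for any shift of the sampling times. For $0<r\le2$, we also have

$$\mathbb E\Big(\sum_n\big(\chi_n-\mathbb E[\chi_n\mid\mathcal F_{t_n-r}]\big)\Big)^2\lesssim\frac{Bv}\ell.\tag{16}$$

Indeed, each term has variance at most $\mathbb P(D\ne0)$, and terms at least $r$ apart in time are uncorrelated. We write $\xi$ for any random variable with $\mathbb E\xi^2\lesssim Bv/\ell$.

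*Step 1: the block is open.* By Lemma 3, there is $n_0=n_0(\alpha_0,\theta)$ with $\mathbb P(\nu>n_0)\le\theta$. Take $w=\mathbf 1\{\nu\le n_0\}$, and note that $1-\beta\ge\alpha^\nu$. By (15), with probability at least $1-2\theta$,

$$\sum_nw(t_n)\big(1-\operatorname{sign}D(t_n)\big)\ge\alpha_0^{n_0}B/2-\xi.$$

If this sum over the first half is positive, the block is open. Since $B\ell\ge BJ_L/2$ is large, Chebyshev's inequality shows that the block is open with probability at least $1-3\theta$.

*Step 2: the score $S$, when $J_L\le2\ell v/\theta$.* We first show that, for some $r\in(0,2]$, with probability at least $1-2\theta$,

$$\sum_n\mathbb E[\chi_n\mid\mathcal F_{t_n-r}]\ge cBv-\xi.\tag{17}$$

Take $\Lambda$ from Lemma 4(b) with $\eta=\theta$.

If $\lambda\le\Lambda$, let $h=1/(8\Lambda)$ and $r=1+h$. An empty queue receives jobs at rate at least $\rho$. So, from any state, server $1$ is busy one time unit later with probability at least $e^{-1}(1-e^{-\rho})$. The longer of the two queues is then $h$-shielded. By Lemma 4(a), every term in (17) is at least $c\rho\ge cv/2$.

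If $\lambda>\Lambda$, take $h$ from Lemma 4(b) and let $r=h$. Let $\psi_k(t)$ indicate that server $k$ is $h$-shielded. By Lemma 4(a), the $n$th term in (17) is at least $\alpha_0h\,\psi_1(t_n-h)/10$. Since shielding is monotone in the queue length and $\beta\ge0$,

$$\psi_1-\psi_2=|\psi_1-\psi_2|\operatorname{sign}D\ge|\psi_1-\psi_2|\,\zeta.$$

The weight $|\psi_1(t)-\psi_2(t)|$ is $\mathcal S_t$-measurable. Apply (15) to every pair $(1,j)$ and average, using Minkowski's inequality. This gives

$$\sum_n\psi_1(t_n-h)\ge\sum_nF_h(Q(t_n-h))-\xi.$$

Lemma 4(b) now yields (17).

Combining (14)–(17), we get $S\ge c\Delta Bv-\xi$ with probability at least $1-2\theta$. By Chebyshev's inequality,

$$\mathbb P(\xi\ge c\Delta Bv)\lesssim\frac1{c^2\Delta^2B\ell v}.$$

Since $\ell v\ge\theta J_L/2$, this probability is at most $\theta$ once $\Delta^2BJ_L$ is large. Hence $S>0$ with probability at least $1-3\theta$.

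*Step 3: the score $S'$, when $J_L>2\ell v/\theta$.* Here $\rho\ell\kappa\le\ell v<J_L/2$, so

$$\rho(L\wedge\varepsilon)>J_L/2>\rho\,\ell(\varepsilon+\kappa)/\theta.$$

As $L\wedge\varepsilon\le\ell$, we get $\varepsilon+\kappa<\theta$. In particular, $v<\theta$ and $1/g\le2\theta$. Put $h=L\wedge(\theta\varepsilon/8)$, so that $h\ge\theta J_L/16$.

Let $e_n=\mathbf 1\{D(t_{n-1})=0\}$, which is $\mathcal F_{t_n-h}$-measurable. Lemma 2(a) and (b) give $\mathbb P(Q_k\ne1)\lesssim\theta$ for $k=1,2$. Together with Lemma 2(c), this shows that, except with probability $\lesssim\theta$,

$$e_n=1,\qquad Q_1(t_n-h)\ge1,\qquad I(t_n-h)>\theta g\ge8\lambda h.$$

On this event, the longer of the two queues is $h$-shielded at time $t_n-h$. By Lemma 4(a), except with probability $\lesssim\theta$,

$$\sum_ne_n\,\mathbb E[\chi_n\mid\mathcal F_{t_n-h}]\ge\alpha_0hB/20\ge cBJ_L.$$

Both $e_n\zeta(t_n)$ and $e_n(\chi_n-\mathbb E[\chi_n\mid\mathcal F_{t_n-h}])$ are martingale differences for $(\mathcal F_{t_n})$. For the first, note that $e_n$ times any $\mathcal F_{t_{n-1}}$-measurable variable is $\mathcal S_{t_n}$-measurable. By Lemma 3, their second moments are at most

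$$4\,\mathbb P\big(D(t_{n-1})=0,\ D(t_n)\ne0\big)\le4\,\mathbb P(\mathcal E_L)\lesssim J_L.$$

Using (14), we conclude that $S'\ge c\Delta BJ_L-\xi'$ except with probability $\lesssim\theta$, where $\mathbb E\xi'^2\lesssim BJ_L$. By Chebyshev's inequality, $S'>0$ except with probability $\lesssim\theta$, once $\Delta^2BJ_L$ is large.

Steps 1–3 prove the claim, and with it Theorem 3. ∎
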